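# Constructions of Optical Queues With a Limited Number of Recirculations: Beyond Greedy Constructions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear compressors, linear decompressors, and 2-to-1 FIFO multiplexers built from $M$ fiber delay lines, where a packet may pass through at most $k$ fibers. Cheng *et al.* proved that greedy constructions are optimal under one prescribed self-routing scheme. The resulting maximum delay or buffer size $G$ satisfies $(M/k)^k\le G+1\le (M/k+2)^k$. We remove the restriction on the routing. For fibers attached to a single crossbar switch, we show that the optimum over all delays and all routing policies is $(eM/k)^ke^{o(k)}$, provided that $k=o(M)$ and $\ln M=o(k/\ln k)$. This exceeds $G$ by a factor $e^{(1+o(1))k}$. The delays are obtained by the probabilistic method, and the routing is deterministic, online, and adaptive. For the same architecture we give an explicit self-routing construction that exceeds $G$ whenever $k\ge2$ and $M\ge400k$. In contrast, for linear compressors and decompressors built as a cascade of $2\times2$ switches, with $k$ fixed and $M\to\infty$, we prove that greedy constructions remain asymptotically optimal under arbitrary routing.

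**Index Terms.** Adaptive routing, FIFO multiplexers, greedy constructions, linear compressors, linear decompressors, optical queues.

## I. Introduction

An all-optical packet switch must hold contending packets without converting them to electronic form. It can do so by sending them through optical Switches and fiber Delay Lines (SDL). SDL constructions are known for FIFO multiplexers [4], [5], linear compressors and decompressors [6], priority queues [8], and other queues. Every passage through a switch and a fiber degrades the signal. One therefore asks how large a queue can be built from $M$ fibers if each packet makes at most $k$ passages, which we call *hops*. We write $\mu=M/k$.

Time is slotted. The $n$th packet arrives at time $a_n$, and its departure time $D_n$ is known on arrival. We consider three types of queues of *size* $B$, all with $0\le D_n-a_n\le B$.

- In a *linear compressor*, the $a_n$ increase strictly, and $D_n=D_{n-1}+1$ whenever $a_n\le D_{n-1}$.
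- A *linear decompressor* is the time reversal of a linear compressor, under $(a,D)\mapsto(-D,-a)$.
- In a *2-to-1 FIFO multiplexer*, at most two packets arrive per slot, and the admitted packets satisfy $D_n=\max\{a_n,D_{n-1}+1\}$. A packet whose delay would exceed $B$ is dropped on arrival.

The fibers have positive integer delays $d_1,\dots,d_M$. A *route* for a packet $(a,D)$ is a sequence of fibers with total delay $D-a$. A packet that enters fiber $i$ at time $t$ uses the *cell* $(i,t)$, and no cell may be used twice. In the *feedback architecture*, all fibers are attached to one crossbar switch, and there is no further constraint. This architecture can emulate any SDL network with the same fibers. In the *cascade architecture*, the fibers are visited in a fixed order, and each has a bypass link of zero delay that carries at most one packet per slot. These are Figures 1(b) and 1(a) of [1], respectively.

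Multiplexers with a hop limit and delays that are powers of two were studied in [7]. Cheng *et al.* [1] (see also [3]) allowed general delays, but routed each packet by the $\mathcal C$-transform of its delay, a greedy representation introduced in [5]. Let $G(M,k)$ be the largest size attainable in this way. The main theorem of [1] says that every optimal delay sequence is one of their greedy sequences. With their formulas for those sequences, it gives, for $k<M$,

$$G(M,k)+1=\max\pi_k,\qquad \pi_i=1+g_1+\dots+g_i,\quad g_1=n_1,\quad g_{i+1}=2g_i+(n_{i+1}-1)\pi_i .$$

The maximum is over positive integers $n_1,\dots,n_k$ with sum $M$ and $n_1\ge2$. Huang and Cheng [2] showed that there are at most two maximizers and gave an algorithm for finding them. To our knowledge, no larger queues of these types have been constructed under a hop limit.

By induction, $g_i\le\pi_i\le2g_i$, and hence $(n_{i+1}+1)\pi_i\le\pi_{i+1}\le(n_{i+1}+2)\pi_i$. Choosing all $n_i\ge\lfloor\mu\rfloor$ for the lower bound, and using the AM-GM inequality for the upper bound, we get

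$$\mu^k\le G(M,k)+1\le(\mu+2)^k. \tag{1}$$

In this paper we optimize over the routing as well as the delays. For any one of the three types, let $F(M,k)$ be the largest size attainable in the feedback architecture with at most $k$ hops, arbitrary delays, and arbitrary online routing. Clearly $F\ge G$. Our main result, Theorem 4, is that for $2\le k<M$,

$$k\ln(e\mu)-O\left(\sqrt{k\ln k\ln\mu}+k\mu^{-1/60}\right)\le\ln(F(M,k)+1)\le k\ln(e\mu)+k/\mu .$$

The upper bound is the classical counting bound of the postage stamp problem. For the lower bound, representing every delay as a short sum is not enough. The representations must also be assigned online, without collisions, for every admissible traffic. Most of the work goes into this assignment.

We use several known ideas. Scaling and concatenating SDL networks is standard [4]. Spreading load by a random detour goes back to Valiant and Brebner [9], and is used with shifts on a cyclic group in [10]. Our shifts come from random Cayley graphs [11]. Serving half of the requests in each of logarithmically many layers is the online matching technique of Musatov, Romashchenko, and Shen [12]. The new point is that, for the traffic of these queues, a random translation that takes only a small fraction of the hops spreads the load of the entire route.

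Section II gives the basic construction, and Section III derives the main theorem. Section IV gives an explicit self-routing construction that also covers small $k$. Section V shows that, in a cascade with fixed $k$, the optimality of greedy constructions extends asymptotically to all routing policies. Section VI concludes.

## II. A Class of Adaptive Constructions

Let $P$ be a power of two. A finite family of *requests* $(a,D)$ with $0\le D-a<P$ is *$P$-regular* if the following holds for every $T\in\{1,2,4,\dots,P\}$:

$$\text{at most two requests have $a$ in a given interval of $T$ integers and $D$ in a given class mod $T$.} \tag{2}$$

Taking $T=1$ and $T=P$ shows that at most two requests share an arrival time, and at most two share a departure time.

A network of fibers *serves range $P$ with $k$ hops* if it has a deterministic rule with the following property. When the requests of a $P$-regular family are presented one at a time, in any order, the rule irrevocably gives each a route of at most $k$ hops, and no cell is used twice.

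**Theorem 1.** *There are absolute constants $\nu_0$ and $c_1$ such that the following holds. If the integers $\nu\ge\nu_0$ and $k$ satisfy $\ln\nu\le k\le\nu^{1/25}$, then some network of at most $k\nu$ fibers serves a range $P$ with $k$ hops, where*

$$\ln P\ge k\ln(e\nu)-c_1\sqrt{k\ln k\ln\nu}.$$

The delays in this network are supplied by two lemmas.

**Lemma 2.** *Let $h\ge2$ and $m,n,Q,R$ be positive integers, and put $N=\binom m{h-1}$. Suppose that $m\ge4Rh^2$, $N\le Q$, and $Nn>4Q\ln(QR)$. Then there is a list of $m+Rn$ integers in $[1,Q]$ with the following property. For every residue $y$ mod $Q$, there are $R$ pairwise disjoint sets of $h$ positions whose entries sum to $y$ mod $Q$.*

**Proof.** See Appendix A. ∎

**Lemma 3.** *If $q\ge16\ln^2(4T)$, there is a list $W_T$ of $q$ integers in $[1,T]$ such that*

$$\Big|\frac1q\sum_{w\in W_T}e^{2\pi\mathrm ijw/T}\Big|\le q^{-1/4}\qquad\text{for all } j\not\equiv0 \pmod T.$$

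**Proof.** See Appendix B. ∎

**Proof of Theorem 1.** We take $\nu_0$ large, so that $k\ge\ln\nu_0$ is also large.

*Step 1: Parameters.* Put

$$h=\left\lceil\sqrt{k\ln k/\ln\nu}\,\right\rceil,\quad b=\lfloor k/h\rfloor-21,\quad u=8h,\quad R=k^8,\quad N=\binom{(h-1)\nu}{h-1}.$$

Then $2\le h\le\sqrt k$ and $b\ge1$. Choose powers of two $L,q,Q$ with

$$k^6\le L<2k^6,\qquad \sqrt\nu\le q<2\sqrt\nu,\qquad \frac{N\nu}{2k^{11}}<Q\le\frac{N\nu}{k^{11}},$$

and let $P=Q^b=2^p$. The bounds $(r/e)^r\le r!\le er(r/e)^r$ give $(e\nu)^{h-1}/(6h)\le N\le(e\nu)^{h-1}$. Therefore

$$k^{-13}(e\nu)^h\le Q\le k^{-11}(e\nu)^h,\qquad p\le k\log_2(e\nu)\le2k^2. \tag{3}$$

It follows that $\ln P\ge(k-22h)\ln(e\nu)-13(k/h)\ln k$. By the choice of $h$, this is the required bound on $P$.

Apply Lemma 2 with $m=(h-1)\nu$ and $n=\lfloor\nu/R\rfloor$. Its first two hypotheses follow from $\nu\ge k^{25}$. The third follows from $Nn\ge k^3Q/2$ and $\ln(QR)\le k(k+1)$. We obtain a list $A$ with at most $h\nu$ entries. Since $q\ge k^{12}$, Lemma 3 gives a list $W_T$ for each power of two $T\le P$.

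*Step 2: Fibers.* For each delay in $[1,(k+2)L]$, take two *entry fibers* and two *exit fibers*. All other fibers are called *inner*. The delay of an inner fiber is $L$ times its *length*, and there are three kinds.

- *Block fibers.* For $0\le j<b$, block $j$ has a fiber of length $Q^jz$ for each entry $z$ of $A$.
- *Digit fibers.* For each pair $(\gamma,i)$ with $1\le\gamma<q$ and $0\le i\le p$, there are $R$ fibers of length $\gamma2^i$.
- *Shift fibers.* For each power of two $T\le P$, each $\iota\in[1,u]$, and each entry $w$ of $W_T$, there is a *forward* fiber of length $w$ and a *complementary* fiber of length $T+1-w$.

The number of fibers is at most

$$bh\nu+4(k+2)L+(R+2u)q(p+1)\le(k-1)\nu+O(k^{10}\sqrt\nu)\le k\nu.$$

*Step 3: Lanes and batches.* A request with $D-a<(k+2)L$ uses a single entry fiber, or no fiber if $D=a$. For any other request, put

$$\alpha=\lfloor a/L\rfloor+1,\qquad\delta=\lfloor D/L\rfloor-1.$$

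This request will be given a *lane* $\ell\in[0,L)$. An entry fiber takes it to time $L\alpha+\ell$, inner fibers take it to time $L\delta+\ell$, and an exit fiber takes it to time $D$.

Two requests can compete for an entry cell only if they share $a$, and for an exit cell only if they share $D$. Two copies of each of these fibers therefore suffice. Requests in different lanes never share an inner cell. Within lane $\ell$, we refer to time $L\tau+\ell$ simply as $\tau$.

We have $k\le\delta-\alpha<P/L$. The *scale* of the request is the power of two $T$ with $kT\le\delta-\alpha<2kT$, and its *epoch* is $\eta=\lfloor\alpha/T\rfloor$. A *batch* consists of all requests with a given scale and epoch.

Let $T'\le T$ be a power of two. Applying (2) with modulus $T'L\le P$ to $L$ residue classes shows that

$$\text{at most $2L$ requests have $\alpha$ in a given interval of $T'$ integers and $\delta$ in a given class mod $T'$.} \tag{4}$$

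In particular, at most $2L$ requests share $\alpha$, so a batch has at most $2LT\le2P$ members. Also, at most $2L$ requests share $\delta$, because at most two share $D$.

*Step 4: Candidate routes.* For a request of scale $T$, define $s$ by $Q^s\le T<Q^{s+1}$, so that $s<b$. We describe a random route from $\alpha$ to $\delta$. Its possible outcomes are the *candidates* of the request.

Choose entries $w_1,\dots,w_u$ of $W_T$ independently and uniformly. The route begins with the corresponding $u$ forward fibers and ends with the corresponding $u$ complementary fibers. Between them lies the *core*, whose total length must be

$$y=\delta-\alpha-u(T+1).$$

This length does not depend on the $w_\iota$, and we choose the core independently of them.

For $j=0,\dots,s-1$ in turn, the part of $y$ not yet covered has the form $Q^jz$ with $z$ an integer. Choose uniformly one of the $R$ disjoint sets that Lemma 2 provides for $z$ mod $Q$, and traverse the corresponding $h$ fibers of block $j$. Each has length at most $Q^{j+1}\le T$.

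What then remains has the form $Q^sz$. Here $z\ge0$, since $u(T+1)+shT\le(2u+bh)T\le kT$. Also $z<2kQ\le q^{4h}$ by (3). Write $z$ in base $q$. For each nonzero term $\gamma q^r$, traverse a uniformly chosen one of the $R$ digit fibers labeled $(\gamma,\log_2(Q^sq^r))$. This completes the core.

Including entry and exit, a candidate has at most $2+2u+bh+4h\le k$ hops. It uses each fiber at most once. Any given block or digit fiber is used with probability at most $1/R$.

*Step 5: The routing rule.* Allot $p+2$ separate lanes to each pair $(T,\ \eta\bmod(2k+1))$. This is possible because $(p+1)(p+2)(2k+1)\le L$. The inner cells of a batch have times in $[\eta T,(\eta+2k+1)T)$. Hence different batches never compete for an inner cell.

A request tries the $p+2$ lanes of its batch in a fixed order. If some candidate has all its cells free in the current lane, the request takes the first such candidate in a fixed ordering. Otherwise the lane *rejects* it, and it tries the next lane.

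We claim that if $n$ requests of a batch try a lane, then the lane rejects at most $n/2$ of them. Since $2P/2^{p+2}<1$, the claim implies that every request is served.

*Step 6: Proof of the claim.* Let $X$ be the set of rejected requests. Let $U$ be the set of inner cells that the batch finally holds in this lane. Then $|X|\le n$ and $|U|\le kn$. Define

$$\varphi_i(\tau)=\sum_{\xi\in X}\Pr[\text{the random route of $\xi$ enters fiber $i$ at time $\tau$}].$$

Every candidate of a rejected request meets $U$. Therefore

$$|X|\le\sum_{(i,\tau)\in U}\varphi_i(\tau). \tag{5}$$

*Case 1: $i$ is a shift fiber.* By linearity, we may compute $\varphi_i(\tau)$ with the same choices $w_1,\dots,w_u$ for all requests. Fiber $i$ is selected with probability at most $1/q$. Given these choices, $\tau$ determines $\alpha$ if $i$ is forward, and determines $\delta$ if $i$ is complementary. Hence

$$\varphi_i(\tau)\le2L/q\le2L/R. \tag{6}$$

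*Case 2: $i$ is a block or digit fiber.* Imagine that the core starts at time $\alpha$, without the forward fibers, so that it ends at time $\delta-u(T+1)$. For $z\in\mathbb Z_T$, let $f_i(z)$ be the expected number of requests in $X$ whose core then enters fiber $i$ at a time congruent to $z$. Steps 3 and 4 give

$$\|f_i\|_1\le2LT/R,\qquad\sum_i\|f_i\|_1\le kn. \tag{7}$$

We next show that

$$\|f_i\|_\infty\le K:=6hQL. \tag{8}$$

Suppose that $i$ belongs to block $j<s$. When the core enters $i$, its remaining length is divisible by $Q^j$. Since $Q^j$ divides $T$, the residue $z$ determines $\delta$ mod $Q^j$. The length already covered is less than $2hQ^{j+1}$, so $\alpha$ mod $T$ lies in a cyclic interval of at most that length, determined by $z$. Divide $[\eta T,(\eta+1)T)$ into consecutive intervals of length $Q^j$. Then $\alpha$ is confined to at most $2hQ+1$ of them, and by (4) each contributes at most $2L$ requests.

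If $i$ is a digit fiber, then $z$ determines $\delta$ mod $Q^s$. The epoch consists of fewer than $Q$ intervals of length $Q^s$, and (4) applies again. Blocks $j\ge s$ are unused. This proves (8).

Let $\omega$ be the distribution of $w_1+\dots+w_u$ mod $T$. The actual core is the imagined core translated by this independent sum. Thus

$$\sum_{\tau\equiv z \ (\mathrm{mod}\ T)}\varphi_i(\tau)=(f_i*\omega)(z).$$

By Lemma 3, every nontrivial Fourier coefficient of $\omega$ has modulus at most $q^{-u/4}\le\nu^{-h}$. By Parseval's identity, $f_i*\omega$ is within $\ell_2$-distance $\nu^{-h}\|f_i\|_2$ of the constant $\|f_i\|_1/T$.

Let $U_i=\{\tau:(i,\tau)\in U\}$, and sum $f_i*\omega$ over the image of $U_i$ in $\mathbb Z_T$. The Cauchy-Schwarz inequality, (7), and (8) give

$$\sum_{\tau\in U_i}\varphi_i(\tau)\le\frac{2L}R|U_i|+\nu^{-h}\sqrt{K\,\|f_i\|_1\,|U_i|}. \tag{9}$$

Insert (6) and (9) into (5), and apply the Cauchy-Schwarz inequality to the sum over $i$. We obtain

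$$|X|\le\left(\frac{2Lk}R+\nu^{-h}k\sqrt K\right)n.$$

The first term in parentheses is at most $4/k$. By (3), $K\le12k^{-4}(e\nu)^h$, so the second is also at most $4/k$. Hence $|X|\le n/2$. ∎

## III. Adaptive Constructions Approach the Counting Bound

**Theorem 4.** *There is an absolute constant $c$ such that, for $2\le k<M$ and each of the three types of queues,*

$$(e\mu)^k\exp\left(-c\sqrt{k\ln k\ln\mu}-ck\mu^{-1/60}\right)\le F(M,k)+1\le\binom{M+k}k\le(e\mu)^ke^{k/\mu}.$$

*The upper bound holds even if the routing may depend on future arrivals.*

Together with (1), this gives the cost of restricting the routing to the $\mathcal C$-transform.

**Corollary 5.** *If $k=o(M)$ and $\ln M=o(k/\ln k)$, then*

$$F(M,k)=(eM/k)^ke^{o(k)}=e^{(1+o(1))k}\,G(M,k).$$

For example, the corollary applies when $(\ln M)^{1+\varepsilon}\le k=o(M)$ for a fixed $\varepsilon>0$.

Two more lemmas connect Theorem 1 to the queues and remove its upper limit on $k$.

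**Lemma 6.** *A network that serves range $P$ with $k$ hops can be operated online, with at most $k$ hops, as each of the three queues of size $P-1$.*

**Proof.** See Appendix C. ∎

**Lemma 7.** *Suppose that, for $j=1,2$, a network of $M_j$ fibers serves range $P_j$ with $k_j$ hops. Then a network of $M_1+M_2$ fibers serves range $P_1P_2$ with $k_1+k_2$ hops.*

**Proof.** See Appendix D. ∎

**Proof of Theorem 4.** In a queue of size $B$, every delay in $[0,B]$ occurs in some admissible traffic. For the multiplexer, take two arrivals in every slot. Each such delay is the sum of a multiset of at most $k$ fiber delays. There are $\binom{M+k}k\le(e(\mu+1))^k$ such multisets, which proves the upper bound.

For the lower bound, let $\nu=\lfloor\mu\rfloor$ and $\kappa=\lfloor\nu^{1/25}\rfloor$. If $\nu$ is below any fixed constant, or if $k<\ln\nu$, the bound follows from $F+1\ge\mu^k$ once $c$ is large enough. So assume that $\nu$ is large and $k\ge\ln\nu$. Replacing $\mu$ by $\nu$ changes $k\ln(e\mu)$ by $O(k/\mu)$, which the error term absorbs.

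*Case 1: $k\le\kappa$.* The bound follows from Theorem 1 and Lemma 6.

*Case 2: $k>\kappa$.* Split $k$ into $\lceil k/\kappa\rceil$ nearly equal integers $k_j$. They lie in $[\kappa/3,\kappa]$, and $\kappa/3\ge\ln\nu$. Apply Theorem 1 to each $k_j$, and combine the networks by Lemma 7. The result has at most $k\nu\le M$ fibers and serves a range $P$ with $k$ hops, where

$$k\ln(e\nu)-\ln P\le c_1\sum_j\sqrt{k_j\ln k_j\ln\nu}\le c_1k\sqrt{3/\kappa}\,\ln\nu=O(k\mu^{-1/60}).$$

Lemma 6 completes the proof. ∎

## IV. A Class of Explicit Self-Routing Constructions

For small $k$, Theorem 4 gives no improvement on (1). The next construction does. It is *self-routing*: the route of a packet depends only on its delay.

**Theorem 8.** *Let $k\ge2$ and $\mu\ge16$. In the feedback architecture, each of the three queues has an explicit self-routing construction with at most $M$ fibers, at most $k$ hops, and size $B$ satisfying*

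$$B+1\ge(8/7)^{\lfloor k/2\rfloor}(\mu-12)^k.$$

*In particular, $B>G(M,k)$ if $M\ge400k$.*

A *scheme of range $P$*, for any integer $P\ge2$, assigns a route to each delay in $[0,P)$. A *use* of a fiber is a pair $(\beta,\sigma)$ giving the total delay before and after that fiber in one of these routes. Call the scheme *separated* if, for any two uses $(\beta,\sigma)$ and $(\beta',\sigma')$ of the same fiber, possibly equal, and any integer $j\ge0$,

$$\sigma'+jP-\sigma>0\quad\Longrightarrow\quad\sigma'+jP-\sigma\ge2(\beta-\beta')+2. \tag{10}$$

**Lemma 9.** *(i) A separated scheme of range $P$ gives self-routing constructions of the three queues of size $P-1$.*

*(ii) Separated schemes of ranges $P_1$ and $P_2$ combine into a separated scheme of range $P_1P_2$. The numbers of fibers add, as do the numbers of hops.*

**Proof.** See Appendix E. ∎

The next lemma adapts the additive basis of Mrose [13], in the form described by Kohonen [14]. The ratio $2/7$ of range to squared size is due to Mrose. Our changes to the progressions ensure (10).

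**Lemma 10.** *For every odd $t\ge3$, there is a separated scheme of range $14t^2$ with $7t+10$ fibers and at most two hops.*

**Proof.** See Appendix F. ∎

**Proof of Theorem 8.** Let $t$ be the largest odd integer with $7t+10\le2\mu$. Then $t\ge3$ and $t>2(\mu-12)/7$, so $14t^2>\frac87(\mu-12)^2$. Combine $\lfloor k/2\rfloor$ copies of the scheme in Lemma 10. If $k$ is odd, add the one-hop scheme with delays $1,\dots,\lfloor\mu\rfloor$, which is separated because all its uses are $(0,0)$. Lemma 9 gives the bound on $B$.

The last assertion follows from (1), $\lfloor k/2\rfloor\ge k/3$, and $(8/7)^{1/3}>402/388$. ∎

## V. Greedy Cascades Are Asymptotically Optimal for Fixed $k$

The preceding constructions use the feedback architecture. We now show that, for fixed $k$, the gain in Theorem 8 cannot be obtained in a cascade.

Put $\theta_0=0$, $\theta_k=\infty$, and $\theta_j=M^{j+1/2}$ for $1\le j<k$. Let $m_j$ be the number of fibers with delay in $(\theta_{j-1},\theta_j]$.

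**Theorem 11.** *Fix $k\ge2$. Suppose that a cascade of $M$ fibers, with arbitrary delays in any order, realizes a linear compressor or decompressor of size $B$ with at most $k$ hops. The routing is arbitrary and may depend on future arrivals. Then*

$$B\le m_1m_2\cdots m_k+O_k\big(M^{k-1/(6k)}\big)\le\big(1+O_k(M^{-1/(6k)})\big)\,G(M,k).$$

**Proof.** By time reversal, it suffices to treat compressors. Implied constants may depend on $k$. A *representation* of $x$ is a set of at most $k$ fibers with total delay $x$. There are $O(M^k)$ sets of at most $k$ fibers, so $B=O(M^k)$. Let $R=\lceil M^{1/(6k)}\rceil$.

*Step 1: Discarding some delays.* Discard the $O(M^k/R)$ values $x\in[1,B]$ that have more than $R$ representations. The representations of any other value involve at most $kR$ fibers in total.

Choose a residue class mod $R^2$, and call the stages whose indices lie in it *cuts*. By averaging, we can choose the class so that at most $kB/R$ of the remaining values have a representation containing the fiber of a cut. Discard these too, and let $X$ be the set of values left. It suffices to bound $|X|$.

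*Step 2: A test traffic.* For each $x\in X$, in decreasing order, send $4B$ packets of delay $x$, with all departure times consecutive. The arrival times increase strictly, so this traffic is admissible.

Let $J_x$ consist of the first $2B$ departure slots of the packets of delay $x$. In each slot of $J_x$, one packet of delay $x$ arrives. At the end of each such slot, exactly $x$ packets are stored, all of delay $x$.

The $B$ packets arriving in the first half of $J_x$ leave within $J_x$. At least $B/R$ of them use the same representation, which we call $S(x)$. Hence each fiber $i\in S(x)$ holds at least $d_i/(2R)$ packets on average over $J_x$.

The fiber of a cut is never used, so at most one packet crosses the cut per slot. From the first departure to the last, one packet leaves per slot. Thus the number of packets stored beyond a cut does not increase during this period.

The cuts divide the other fibers into at most $M/R^2+2$ *groups*, each with fewer than $R^2$ fibers. The *mass* of a group at $x$ is its average occupancy over $J_x$. As $x$ runs through $X$, this mass is a difference of two monotone sequences in $[0,B]$. (For the first group, one of the sequences is the total occupancy $x$.) Its total variation is therefore at most $2B$.

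*Step 3: Few combinations of long fibers occur.* Fix $1\le j<k$, and run through $X$ in decreasing order. An inactive group becomes *active* when its mass is at least $\theta_j/(2R)$, and it stays active until its mass is zero. By Step 2, each group is activated at most $1+4RB/\theta_j$ times.

An active group contains a fiber from a representation of the current $x$, so at most $kR$ groups are active at once. Every fiber of $S(x)$ with delay greater than $\theta_j$ lies in a group that is active at $x$.

Consider a set of $r$ such fibers, where $1\le r\le k$. Charge it to the most recent activation among its groups. At that moment all its groups are active, so each activation is charged by at most $R^2(kR^3)^{r-1}$ sets. The number of distinct such sets, over all $x\in X$, is therefore at most

$$\Big(\frac M{R^2}+2\Big)\Big(1+\frac{4RB}{\theta_j}\Big)R^2(kR^3)^{r-1}=O\big(R^{3k-2}M^{k-j+1/2}\big). \tag{11}$$

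*Step 4: Counting.* Only $O(M^{k-1})$ values have $|S(x)|<k$. Consider those with $|S(x)|=k$, and fix $1\le j<k$.

Suppose that $S(x)$ has at least $j+1$ fibers of delay at most $\theta_j$. The sum of $j+1$ such delays has $O(\theta_j)$ possible values, and the other fibers have at most $M^{k-j-1}$ choices. This accounts for $O(M^{k-1/2})$ values of $x$.

Suppose instead that $S(x)$ has at most $j-1$ such fibers. Apply (11) with $r=k-j+1$, and choose the other $j-1$ fibers freely. This accounts for $O(R^{3k-2}M^{k-1/2})=O(M^k/R)$ values.

Every other $S(x)$ has exactly $j$ fibers of delay at most $\theta_j$, for every $j$. It therefore has one fiber in each interval $(\theta_{j-1},\theta_j]$. There are $m_1\cdots m_k$ such sets, which proves the first inequality. The second follows from $m_1\cdots m_k\le\mu^k$ and (1). ∎

## VI. Conclusion

The optimality of greedy constructions depends on both the routing and the architecture. In a cascade with fixed $k$, it holds asymptotically under arbitrary routing. In the feedback architecture it fails whenever $k\ge2$ and $M\ge400k$, and in the range of Corollary 5 the optimum is larger by a factor $e^{(1+o(1))k}$.

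The constants in Theorem 4 are large, and we make no claim about the running time of its routing rule. We have not determined $F(M,k)$ to within $e^{o(k)}$ when $k=O(\ln M\ln\ln M)$ or when $k$ is proportional to $M$.

## Appendix A: Proof of Lemma 2

Choose $m$ entries independently and uniformly from $[1,Q]$. Two distinct sets of $h-1$ positions have the same sum mod $Q$ with probability $1/Q$. Fix a choice with at most $N^2/(2Q)\le N/2$ such pairs. Deleting one set from each pair leaves a family $\mathcal F$ of at least $N/2$ sets with distinct sums.

Append $R$ groups of $n$ independent uniform entries. Fix $y$, and expose the groups in order. From each group we try to obtain a new representation of $y$, consisting of one entry of that group and one member of $\mathcal F$.

The earlier representations occupy fewer than $Rh$ of the first $m$ positions. They therefore meet at most $Rh^2N/m\le N/4$ members of $\mathcal F$. Each new entry completes some member disjoint from them with probability at least $N/(4Q)$. So a group fails with conditional probability at most $e^{-Nn/(4Q)}<1/(QR)$. A union bound over residues and groups completes the proof.

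## Appendix B: Proof of Lemma 3

This is the standard argument for the abelian case of [11]. Choose the entries independently and uniformly. For $j\not\equiv0$, the real and imaginary parts of each summand have mean zero and lie in $[-1,1]$. By Hoeffding's inequality, each of the two averages exceeds $q^{-1/4}/\sqrt2$ in modulus with probability at most $2e^{-\sqrt q/4}$. The total failure probability is at most $4(T-1)e^{-\sqrt q/4}<1$.

## Appendix C: Proof of Lemma 6

In compressors and multiplexers, departure times increase strictly. We verify (2) for the packets arriving in $I=[t,t+T)$, for any $T\ge1$.

In a compressor, those that depart within $I$ have distinct departure times mod $T$. Those that depart later number at most $T$ and have consecutive departure times. Each residue therefore occurs at most twice.

In a multiplexer, let $m$ and $n$ index the first and last packets admitted in $I$. Unrolling the recursion shows that $D_n$ equals either $D_m+n-m$, or $a_j+n-j$ for some $m<j\le n$. We have $n-m\le2T-1$, $n-j\le2(t+T-a_j)-1$, and $a_j,D_m\ge t$. In both cases,

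$$D_n-D_m\le2T-1. \tag{12}$$

Again each residue occurs at most twice.

Thus every finite initial segment of either traffic is $P$-regular, and we present the packets to the rule as they arrive.

For a decompressor, present the reversed request $(-D,-a)$ when the packet arrives, and traverse the resulting route backwards. This is allowed because the rule accepts requests in any order. Reversal maps the cell $(i,t)$ to $(i,-t-d_i)$, so no cell is used twice.

## Appendix D: Proof of Lemma 7

Use the first network together with the second, with the delays of the second multiplied by $P_1$. Split each request $(a,D)$ at the time $a'=a+((D-a)\bmod P_1)$.

Since $a'\equiv D\pmod{P_1}$, the requests $(a,a')$ form a $P_1$-regular family, and the first network serves them.

Fix $r\in[0,P_1)$. For the requests with $D\equiv r\pmod{P_1}$, consider the scaled requests $((a'-r)/P_1,(D-r)/P_1)$. Let $T\le P_2$ be a power of two. Confining the scaled arrival time to $T$ consecutive integers confines $a$ to $TP_1$ consecutive integers. Fixing the scaled departure time mod $T$ fixes $D$ mod $TP_1$. Hence the scaled family is $P_2$-regular.

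Run the second rule separately for each $r$. Different values of $r$ use cells at different times mod $P_1$, so they do not collide.

## Appendix E: Proof of Lemma 9

(i) Suppose that packets $(a,D)$ and $(a',D')$ with $D<D'$ share a cell, through uses $(\beta,\sigma)$ and $(\beta',\sigma')$. Then $a'-a=\beta-\beta'$ and $D'-D=\sigma'-\sigma$. So (10) gives $D'-D\ge2(a'-a)+2$.

In a multiplexer, this contradicts (12) with $I=[a,a']$. In a compressor, the shared cell forces $a'\le D$. The departures from the first packet to the second are then consecutive, so $D'-D\le a'-a$, again a contradiction. For a decompressor, reverse the routes.

(ii) Write $x=x_1+P_1x_2$ with $0\le x_1<P_1$. Follow the first scheme for $x_1$, and then the second scheme, scaled by $P_1$, for $x_2$. Let $\Delta=\sigma'+jP_1P_2-\sigma>0$.

A fiber of the first scheme has uses $(\beta_1,\sigma_1+P_1x_2)$. Here $\Delta=\sigma_1'+j'P_1-\sigma_1$ for an integer $j'$, and $j'\ge0$ because $\sigma_1'<P_1$. So (10) is inherited.

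A fiber of the second scheme has uses $(x_1+P_1\beta_2,P_1\sigma_2)$. Since $x_1-x_1'\le P_1-1$, we get

$$\Delta\ge2P_1(\beta_2-\beta_2')+2P_1\ge2(\beta-\beta')+2.$$

## Appendix F: Proof of Lemma 10

Let $s=t+2$ and $V=\{0,2,\dots,2s-2\}$. The integers $s$ and $t$ are odd and coprime, and $V$ contains every residue mod $s$ and every residue mod $t$. Take one fiber for each nonzero element of each of the sets

$$V_0=\{0,1,\dots,t+1\},\qquad H=\{0,t,\dots,3t^2\},\qquad S=\{3t^2+js:-2\le j\le s\},$$

$$V_1=6t^2+2+V,\qquad V_2=10t^2+2+V.$$

This gives $7t+10$ fibers. Put $z=\max S=4t^2+4t+4$, so that $4t^2+2s\le z\le6t^2$. We route a delay $x$ as follows, omitting any hop of delay zero.

1. If $x<3t^2$, use $x\bmod t$ from $V_0$, and then an element of $H\setminus\{3t^2\}$.
2. If $3t^2\le x\le z$, use $(x-3t^2)\bmod s$ from $V_0$, and then an element of $S\cap[3t^2,z]$.
3. If $z<x\le6t^2+3s$, note that the $t$ elements of $S$ with $3\le j\le s$ cover all residues mod $t$. Choose such an element $\sigma\equiv x\pmod t$. Use $x-\sigma\in H$, and then $\sigma$.
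4. If $6t^2+3s<x<14t^2$, write $x=x_0+y$ with $x_0\in\{6t^2+2,10t^2+2\}$ and $2s\le y\le4t^2+2s$. If $y\le3t^2$, choose $v\in V$ with $v\equiv y\pmod t$, so that $y-v\in H$. Otherwise choose $v\in V$ with $v\equiv y-3t^2\pmod s$, so that $y-v\in S$. Use $y-v$, and then $x_0+v\in V_1\cup V_2$.

Every use has the form $(\beta,0)$, or $(0,\sigma)$ with $\sigma>0$. The possibilities are as follows.

| Fiber in | Upper bound on $\beta$ | Set containing the positive values of $\sigma$ |
|---|---|---|
| $V_0$ | $0$ | $\{t,2t,\dots,3t^2-t\}\cup(S\cap[3t^2,z])$ |
| $H$ | $t+1$ | $S\cup V_1\cup V_2$ |
| $S$ | $3t^2$ | $V_1\cup V_2$ |
| $V_1\cup V_2$ | $6t^2$ | empty |

In each row, distinct positive values of $\sigma$ differ by at least two, and each is at least $2\beta+2$ for every allowed $\beta$. This proves (10) for $j=0$. Every use also satisfies $\sigma+2\beta+2\le14t^2$, which proves (10) for $j\ge1$.

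## References

[1] J. Cheng, C.-S. Chang, S.-H. Yang, T.-H. Chao, D.-S. Lee, and C.-M. Lien, "Constructions of optical queues with a limited number of recirculations, Part I: Greedy constructions," arXiv:1004.4070, 2010.

[2] X.-C. Huang and J. Cheng, "Constructions of optical queues with a limited number of recirculations, Part II: Optimal constructions," arXiv:1004.4277, 2010.

[3] J. Cheng *et al.*, "Greedy constructions of optical queues with a limited number of recirculations," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[4] C.-S. Chang, D.-S. Lee, and C.-K. Tu, "Recursive construction of FIFO optical multiplexers with switched delay lines," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[5] C.-C. Chou, C.-S. Chang, D.-S. Lee, and J. Cheng, "A necessary and sufficient condition for the construction of 2-to-1 optical FIFO multiplexers by a single crossbar switch and fiber delay lines," *IEEE Trans. Inf. Theory*, vol. 52, pp. 4519–4531, 2006.

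[6] C.-S. Chang, J. Cheng, T.-H. Chao, and D.-S. Lee, "Optimal constructions of fault tolerant optical linear compressors and linear decompressors," *IEEE Trans. Commun.*, vol. 57, pp. 1140–1150, 2009.

[7] J. Cheng, "Constructions of optical 2-to-1 FIFO multiplexers with a limited number of recirculations," *IEEE Trans. Inf. Theory*, vol. 54, pp. 4040–4052, 2008.

[8] B. Tang, X. Wang, C.-T. Nguyen, B. Ye, and S. Lu, "Construction of subexponential-size optical priority queues with switches and fiber delay lines," arXiv:1904.11759, 2019.

[9] L. G. Valiant and G. J. Brebner, "Universal schemes for parallel communication," in *Proc. ACM STOC*, 1981.

[10] S. Baral, R. Kleinberg, S. Martin, H. Rogers, T. Wilson, and R. Zhang, "Universal connection schedules for reconfigurable networking," arXiv:2511.08556, 2025.

[11] N. Alon and Y. Roichman, "Random Cayley graphs and expanders," *Random Structures & Algorithms*, vol. 5, pp. 271–284, 1994.

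[12] D. Musatov, A. Romashchenko, and A. Shen, "Variations on Muchnik's conditional complexity theorem," arXiv:0904.3116, 2009.

[13] A. Mrose, "Untere Schranken für die Reichweiten von Extremalbasen fester Ordnung," *Abh. Math. Sem. Univ. Hamburg*, vol. 48, pp. 118–124, 1979.

[14] J. Kohonen, "An improved lower bound for finite additive 2-bases," arXiv:1606.04770, 2016.
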